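# Truncation-Free Sensitivity to the Stick-Breaking Prior in Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference for stick-breaking mixtures is usually carried out at a finite truncation level. Giordano, Liu, Jordan and Broderick showed that, at a fixed level, the variational optimum is continuously Fréchet differentiable with respect to bounded perturbations of the log stick density. We strengthen this theorem for conjugate mixtures. The optimum is real analytic on a ball of unbounded, stick-dependent perturbations, and one radius and one set of Taylor error bounds serve for all large truncation levels and for the untruncated problem. The base prior may be a Dirichlet or a Pitman–Yor process. Truncated influence functions converge at the rate of the expected leftover stick mass, up to a logarithm, and we find the exact threshold for the permitted growth of the perturbations. As applications, we obtain the worst-case change over a Kullback–Leibler ball of priors and expand the untruncated Pitman–Yor fit around the Dirichlet fit. The nonsingularity condition that these results require holds generically.

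## 1 Introduction

A stick-breaking prior lets a mixture model use as many clusters as the data call for. The law of the sticks is rarely known with confidence, however, and conclusions about the clusters can depend on it. Giordano, Liu, Jordan and Broderick (2023a), hereafter GLJB, measure this dependence by linearizing a variational Bayes (VB) fit in the prior. Their Theorems 1 and 2 justify the linearization. At a fixed truncation level $K$, a nonsingular optimum is continuously differentiable in the concentration parameter, and continuously Fréchet differentiable in a perturbation $\phi\in L_\infty$ of the log stick density.

These theorems leave open whether the analysis survives as $K$ grows. Perturbing every stick adds $\sum_{k<K}\phi(\nu_k)$ to the log prior. This function has supremum norm $(K-1)\|\phi\|_\infty$, and at $K=\infty$ distinct stick laws give mutually singular laws for the stick sequence. The neighborhood on which the linearization is accurate might therefore shrink to a point. The boundedness requirement is also restrictive: an $L_\infty$ ball around one Dirichlet process contains no other Dirichlet or Pitman–Yor stick law.

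In this work we remove both limitations. Specifically, (1) we prove that the optimum is analytic on a ball of a Gaussian-weighted $L_1$ space, with error bounds of every order that are uniform in the truncation level, including $K=\infty$; (2) we bound the truncation error of the fit and of its influence function; (3) we determine exactly which Gaussian weights are allowed; (4) we show that the linearization error is at most a constant times the Kullback–Leibler (KL) divergence between the stick laws; (5) we expand the fit in the Pitman–Yor discount at zero, a direction that lies outside even our larger space; and (6) we show that the one condition we place on the fit holds generically.

Section 2 reviews related work and Section 3 gives the model. The main theorem is in Section 4. Section 5 treats influence functions, worst cases and sharpness, and Section 6 treats the Hessian. Complete proofs are in the appendices.

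## 2 Related Work

Local prior robustness and multiplicative perturbations were studied for exact posteriors by Gustafson (1996), and derivative formulas for VB were given by Giordano, Broderick and Jordan (2018). The closest work is GLJB. We take from it the variational family, the perturbation, the elimination of local parameters and the form of the influence function. Their rejoinder (2023b) raises the question of sensitivity without truncation, in a sampling context.

Giordano, Jordan and Broderick (2019) bound higher-order Taylor errors for finite-dimensional M-estimators under data reweighting. Sheng, Wu, González-Sanz and Nutz (2025) prove dimension-free Lipschitz stability of mean-field optima, and also differentiability, for strongly log-concave targets. Mixture posteriors are outside that class. Pham, Le and Ho (2026) study a different limit, in which the sample size grows and the number of components is fixed.

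Truncation error for exact inference is studied by Ishwaran and James (2001) and Ascolani (2026). Those bounds do not address variational optima or their derivatives. Kurihara, Welling and Vlassis (2007) use an infinite variational family whose late factors equal their priors, and we use a similar device to place all levels in one space.

Transferring a nonsingular solution between a problem and its discretizations is a classical idea (Brezzi, Rappaz and Raviart, 1980). So is proving generic nonsingularity by Sard's theorem (Smale, 1965). Our contribution is the set of uniform estimates that makes these ideas apply to stick-breaking VB, and the results that follow from them.

## 3 The Model and Variational Approximation

### 3.1 A stick-breaking model

Let $\nu_k\sim\mathrm{Beta}(a_k,b_k)$ be independent and let $\pi_k=\nu_k\prod_{j<k}(1-\nu_j)$. Each of $N$ observations is assigned to component $k$ with probability $\pi_k$. As a function of the component parameter $\beta$, the likelihood of observation $n$ is proportional to $\exp\langle t_n,T(\beta)\rangle$.

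The $\beta_k$ are independent, with priors in the minimal exponential family $\exp(\langle\lambda,T(\beta)\rangle-A(\lambda))$ and parameters $\lambda_{0k}$. Let $\Lambda$ be the interior of the natural parameter space. On $\Lambda$, the function $A$ is real analytic and $\nabla^2A\succ0$. Gaussian mixtures with a normal–Wishart prior have this form.

**Assumption 1.** (1) For some $M\ge1$ and all $k$, $M^{-1}\le a_k\le M$ and $b_k\ge M^{-1}$; (2) $\sum_k1/b_k=\infty$; and (3) a compact set $\Lambda_*\subset\Lambda$ contains $\lambda_{0k}+\sum_nr_nt_n$ for all $k$ and all $r\in[0,1]^N$.

This assumption is in force throughout. We call the data, $A$, $M$ and $\Lambda_*$ the *model constants*. Unless we say otherwise, positive constants $c,C$ depend only on them and may change from line to line.

The prior expected mass of components $K,K+1,\dots$ is
$$R_K=\prod_{k<K}\frac{b_k}{a_k+b_k},\qquad R_\infty=0.$$
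The Dirichlet process has $(a_k,b_k)=(1,\alpha)$ and $R_K=(\alpha/(1+\alpha))^{K-1}$. The Pitman–Yor process with discount $d\in(0,1)$ has $(a_k,b_k)=(1-d,\alpha+kd)$ and $R_K\asymp K^{-(1-d)/d}$. Both satisfy (1) and (2).

### 3.2 Variational approximation

We use the mean-field family of Blei and Jordan (2006) with the logit-normal sticks of GLJB. At a finite *level* $K\ge2$ we set $\nu_K=1$. At level $K=\infty$ there is no truncation.

Put $h_k=1/b_k$ and $u_k=\operatorname{logit}\nu_k+\log b_k$. The factor for $u_k$ is the normal density $q_{\xi_k}$ with mean and standard deviation $\xi_k=(m_k,\sigma_k)$. The factor for $\beta_k$ has natural parameter $\lambda_k$. The $k$th *block* of the variational parameter $\eta$ is $(\xi_k,\lambda_k)$. Define
$$s_h(u)=h^{-1}\log(1+he^u),\qquad s_0(u)=e^u,\qquad S_h(\xi)=\int q_\xi s_h,$$
$$f(\xi;a,\gamma,h)=-\log\sigma-am+\gamma S_h(\xi),\qquad \Pi_k=\exp\Big(-\sum_{j<k}h_jS_{h_j}(\xi_j)\Big).$$
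Up to a constant, the KL divergence from the $k$th stick factor to its prior is $f(\xi_k;a_k,1+a_kh_k,h_k)$. The optimal assignment probabilities $r=r^K(\eta)$ are $r_{nk}=w_{nk}/W_n$, where $W_n=\sum_kw_{nk}$ and
$$w_{nk}=e^{\langle t_n,\nabla A(\lambda_k)\rangle}\times\begin{cases}h_ke^{m_k}\Pi_{k+1},&k<K,\\ \Pi_K,&k=K,\\0,&k>K.\end{cases}\tag{1}$$

Now multiply the prior density of $u_k$ by $e^{\phi_k(u_k)}$. With the assignments optimized out, the VB objective is, up to a constant,
$$F_K(\eta,\phi)=\sum_{k<K}\Big[f(\xi_k;a_k,1+a_kh_k,h_k)-\int q_{\xi_k}\phi_k\Big]+\sum_{k\le K}\mathrm{KL}(\lambda_k\|\lambda_{0k})-\sum_n\log W_n.$$
For $K=\infty$ the first two sums need not converge. The effect of changing finitely many blocks is still well defined whenever all $W_n$ are finite, and so is the gradient.

Let $N_k=\sum_nr_{nk}$ and $N_{\ge k}=\sum_{j\ge k}N_j$, and put
$$\tilde a_k=a_k+N_k1_{k<K},\qquad\gamma_k=1+h_k(a_k+N_{\ge k}1_{k<K}).$$
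The $k$th block of the gradient is
$$G_K(\eta,\phi)_k=\begin{pmatrix}\nabla_\xi f(\xi_k;\tilde a_k,\gamma_k,h_k)-\int\nabla_\xi q_{\xi_k}\,\phi_k\\[2pt] \nabla^2A(\lambda_k)\big(\lambda_k-\lambda_{0k}-\sum_nr_{nk}t_n\big)\end{pmatrix}.\tag{2}$$

We use (2) for *all* $k\ge1$, even when $K$ is finite. The *inactive* coordinates, namely $\xi_k$ for $k\ge K$ and $\lambda_k$ for $k>K$, then solve separate data-free problems and have no effect on the others. All levels thus live in $\ell^\infty$, with $\|\cdot\|$ the supremum over scalar coordinates. We measure assignments by $\|r\|_1=\sum_{n,k}|r_{nk}|$.

A *stationary point* is a real solution of $G_K(\eta,0)=0$. The *Hessian* is the operator $D_\eta G_K$ on $\ell^\infty$. We call a real zero of $G_K(\cdot,\phi)$ a *local optimum* if every leading finite section of its Hessian is positive definite. For finite $K$ this is the usual second-order condition.

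**Posterior quantities of interest.** We consider real continuous polynomials $g(r)$. Examples are the expected number of clusters, $\sum_k(1-\prod_n(1-r_{nk}))$, and the co-clustering probabilities $\sum_kr_{nk}r_{n'k}$.

## 4 A Local Approximation That Is Uniform in the Truncation

**Sensitivity to the stick-breaking density.** For $\kappa>0$, let $X_\kappa$ be the Banach space of sequences $\phi=(\phi_k)$ with
$$\|\phi\|_\kappa=\sup_k\int|\phi_k(u)|e^{-\kappa u^2}du<\infty.$$
The perturbations of GLJB embed continuously in $X_\kappa$, with a constant that does not involve $K$. The space also contains $\phi_k=t\log(1-\nu_k)$, which changes $\alpha$ to $\alpha+t$. The objective is defined even if a perturbed prior cannot be normalized.

**Assumption 2.** The point $\hat\eta$ is stationary at some level $K\le\infty$, and its Hessian $H$ is invertible with $\|H^{-1}\|\le\Gamma$, where $\Gamma\ge1$.

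For finite $K$ this is the nonsingularity condition of GLJB. Indeed, eliminating the assignments only replaces their Hessian by a Schur complement, and the inactive blocks have uniformly bounded inverses by Lemma 3. That lemma also shows that $\sup_k\hat\sigma_k\le C$.

**Theorem 1.** *Let Assumption 2 hold, let $\sup_k\hat\sigma_k\le\bar\sigma$, and let $0<\kappa<1/(2\bar\sigma^2)$. There are constants $c_1,c_2,C$, depending only on the model constants, $\kappa$ and $\bar\sigma$, for which the following holds. Put $\delta=c_2/\Gamma^2$, and call a level $L\le\infty$ admissible if $L=K$ or $R_{\min(K,L)}\le\delta$.*

*(a) For admissible $L$ and $\|\phi\|_\kappa<\delta$, the equation $G_L(\eta,\phi)=0$ has exactly one solution $\hat\eta_L(\phi)$ with $\|\eta-\hat\eta\|\le c_1/\Gamma$. Its Hessian has an inverse of norm at most $2\Gamma$. It is a local optimum if and only if $\hat\eta$ is.*

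*(b) The map $\phi\mapsto\hat\eta_L(\phi)$ is real analytic on this ball. For every $p\ge0$, its Taylor polynomial $T_{L,p}$ of degree $p$ at zero satisfies*
$$\|\hat\eta_L(\phi)-T_{L,p}(\phi)\|\le\frac C\Gamma\Big(\frac{\|\phi\|_\kappa}{\delta}\Big)^{p+1}\qquad\text{for }\|\phi\|_\kappa\le\delta/2.\tag{3}$$
*The derivative at zero is $H_L^{-1}J_L$. Here $H_L$ is the Hessian and $(J_L\phi)_k=(\int\nabla_\xi q_{\xi_k}\phi_k,\,0)$, both evaluated at $\hat\eta_L(0)$.*

*(c) For admissible $L<L'\le\infty$ and $\|\phi\|_\kappa<\delta$,*
$$\|\hat\eta_L(\phi)-\hat\eta_{L'}(\phi)\|\le C\Gamma R_L^{\,1-\|\phi\|_\kappa/(2\delta)},\tag{4}$$
$$\|D\hat\eta_L(0)-D\hat\eta_{L'}(0)\|\le C\Gamma^3R_L\log(e/R_L).\tag{5}$$

*The assignments $\hat r_L(\phi)=r^L(\hat\eta_L(\phi))$ are also analytic and satisfy (3)–(5) in $\|\cdot\|_1$.*

*Proof.* See Appendix B. The main step is Lemma 4. Moving every variational parameter by a complex amount of size $\rho$ can multiply the $k$th weight by a factor as large as $R_k^{-C\rho}$, which is unbounded in $k$. At a stationary point, however, the weights from $k$ onward total only $O(R_k)$. For small $\rho$, this decay dominates. ∎

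Taking $L=K<\infty$ already strengthens Theorems 1 and 2 of GLJB for this model, under the same hypothesis on the fit. Differentiability on $L_\infty$ becomes analyticity on $X_\kappa$, and the error $o(\|\phi\|_\infty)$ becomes $C\Gamma^3\|\phi\|_\kappa^2$. Moreover, a single truncated fit with $\Gamma^2R_K\le c_2$ yields an untruncated fit nearby and controls the sensitivity at every higher level.

**Sensitivity to the discount parameter.** Passing from the Dirichlet process to the Pitman–Yor process with discount $d$ corresponds to $\phi=d\chi$, where
$$\chi_k=-\log\nu_k+k\log(1-\nu_k).$$
This direction grows with $k$ and lies in no $X_\kappa$. We can still reach it, because Theorem 1 is uniform over base priors as well as levels. Write $\chi^L_k=\chi_k1_{k<L}$.

**Theorem 2.** *Let the prior be a Dirichlet process with concentration $\alpha$, and let Assumption 2 hold with $K=\infty$. There are $d_0,\varepsilon_0,C>0$, which may depend on $\alpha$ and $\Gamma$, and arrays $v_0=\hat r_\infty(0),v_1,v_2,\dots$ with the following property. For $0\le d\le d_0$, the untruncated Pitman–Yor problem with parameters $(\alpha,d)$ has exactly one stationary point whose assignments $r^{\rm PY}(d)$ lie within $\varepsilon_0$ of $v_0$, and*
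$$\Big\|r^{\rm PY}(d)-\sum_{j<p}v_jd^j\Big\|_1\le C^{p+1}p!\,d^p\qquad\text{for all }p\ge1.$$
*Moreover, $v_1=\lim_{L\to\infty}D\hat r_L(0)\chi^L$.*

*Proof.* We truncate at a level of order $1/d$, perturb the truncated problem, and then remove the truncation under the Pitman–Yor prior. Appendix B gives the details. ∎

Thus the derivatives computed from truncated Dirichlet fits converge to the one-sided derivative of the untruncated Pitman–Yor fit, and the linear approximation has error $O(d^2)$.

## 5 The Influence Function and Worst-Case Perturbations

In the next two corollaries we assume the conditions of Theorem 1 and write $g_L(\phi)=g(\hat r_L(\phi))$. Constants may depend on $g$, $\Gamma$, $\kappa$, $\bar\sigma$ and the prior, but not on the admissible level $L$.

**The influence function.** The derivative remains an integral against an influence function when there is no truncation.

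**Corollary 1.** *For each admissible $L\le\infty$ there is a summable sequence $y_{L,k}\in\mathbb R^2$ such that*
$$Dg_L(0)\phi=\sum_k\int\Psi_{L,k}\phi_k,\qquad\Psi_{L,k}=y_{L,k}^\top\nabla_\xi q_{\xi_k}\big|_{\hat\eta_L(0)}.$$
*We have $\sum_k\sup_ue^{\kappa u^2}|\Psi_{L,k}(u)|\le C$, and for admissible $L<L'$,*
$$\sum_k\sup_ue^{\kappa u^2}|\Psi_{L,k}(u)-\Psi_{L',k}(u)|\le CR_L\log(e/R_L).$$

*Proof.* By the chain rule, $Dg_L(0)=Y_LJ_L$, where $Y_L=Dg\,Dr^L\,H_L^{-1}$ is a functional on $\ell^\infty$. For finite $L$ it involves finitely many coordinates. If $\infty$ is admissible, then so is every large $L$, and $Y_L\to Y_\infty$ in norm by (4) and Lemma 4. Hence $Y_\infty$ is represented by a summable sequence.

The norm of $\phi\mapsto\sum_k\int\Psi_k\phi_k$ on $X_\kappa$ is $\sum_k\sup_ue^{\kappa u^2}|\Psi_k(u)|$. Both bounds now follow from Theorem 1, since $Dg$ is bounded and Lipschitz on bounded sets. ∎

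**Worst-case perturbations in a KL ball.** Since $\|\cdot\|_\kappa$ is an integral norm, our ball contains a KL neighborhood of the Dirichlet stick law. We can therefore find the worst-case change in the refitted quantity over that neighborhood. The square-root form below is familiar from KL-robust analysis of expectations (Lam, 2016).

**Corollary 2.** *Let the prior be a Dirichlet process, and let $p_0$ be the prior density of $u_k$. For another density $p_1$, used for every stick, put $\phi=\log(p_1/p_0)$. Let $\Psi_L=\sum_k\Psi_{L,k}$ and $V_L=\int\Psi_L^2/p_0$. For $0<\varepsilon\le c$ and $\mathrm{KL}(p_0\|p_1)\le\varepsilon$,*
$$\Big|g_L(\phi)-g_L(0)-\int\Psi_L\phi\Big|\le C\varepsilon.$$
*Furthermore,*
$$\Big|\sup_{\mathrm{KL}(p_0\|p_1)\le\varepsilon}\big(g_L(\phi)-g_L(0)\big)-\sqrt{2\varepsilon V_L}\Big|\le C\varepsilon.$$

*Proof.* Pinsker's inequality gives $\|\phi\|_\kappa\le C\sqrt\varepsilon$, so (3) applies. It remains to optimize the linear term, which we do in Appendix B. ∎

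The supremum is attained, up to $O(\varepsilon)$, by a density of the form $p_0+s\Psi_L$. There is no conflict with the discontinuity result in Theorem 3 of GLJB, whose norms measure $p_1^{1/p}-p_0^{1/p}$ rather than $\log(p_1/p_0)$.

**The weight and the truncation rate are sharp.** The next result shows that the range of $\kappa$ cannot be enlarged, even to its endpoint. It also shows that (4) has the right order at $\phi=0$ for Pitman–Yor priors.

**Theorem 3.** *Let Assumption 2 hold.*

*(a) Put $\hat\sigma=\sup_{k<K}\hat\sigma_k$, and consider perturbations with $\phi_k=0$ for $k\ge K$. If $\kappa<1/(2\hat\sigma^2)$, then $\hat\eta_K$ is analytic near zero for $\|\cdot\|_\kappa$. If $\kappa\ge1/(2\hat\sigma^2)$, then $\|\hat\eta_K(\phi)-\hat\eta\|/\|\phi\|_\kappa$ is unbounded along a sequence of bounded, compactly supported perturbations with $\|\phi\|_\kappa\to0$. In particular, Fréchet differentiability fails.*

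*(b) For a Pitman–Yor prior with $d>0$ and $K=\infty$, we have $\|\hat r_L(0)-\hat r_\infty(0)\|_1\asymp R_L$ as $L\to\infty$.*

*Proof.* See Appendix B. ∎

## 6 Invertibility of the Hessian

Theorem 1 is uniform in the level for a given $\Gamma$. We now show that $\Gamma$ typically stays bounded as the level grows. Call the prior *regular*, for the given data, if the Hessian is injective at every untruncated stationary point.

**Theorem 4.** *(a) At an untruncated stationary point, an injective Hessian is invertible.*

*(b) If the prior is regular, then the set of untruncated stationary points is finite and contains a local optimum. For all large $L$, the stationary points at level $L$ are exactly their continuations $\hat\eta_L(0)$. In particular, Assumption 2 holds with a single $\Gamma$ at every stationary point of every large level.*

*(c) There is $b_*$, depending only on the model constants, such that the prior is regular whenever $\inf_kb_k\ge b_*$.*

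*(d) For any prior satisfying Assumption 1, there are a finite $K_1$ and a neighborhood of $\omega=(a_k,b_k,\lambda_{0k})_{k\le K_1}$ in which Lebesgue-almost every value of $\omega$ gives a regular prior.*

*Proof.* The Hessian is an invertible block-diagonal operator plus a compact one. Appendix B derives the four claims from this decomposition. ∎

Part (c) covers Dirichlet and Pitman–Yor processes with large $\alpha$. By part (d), an arbitrarily small random change to finitely many hyperparameters makes any prior regular with probability one.

## 7 Conclusion

Local sensitivity analysis for stick-breaking VB does not rely on truncation or on bounded perturbations. The untruncated fit depends analytically on the stick densities, and its influence function is a limit, at a quantified rate, of those computed from truncated fits.

Our results concern conjugate mixtures and follow a local optimum as the prior moves. They do not exclude that another optimum becomes the global one. The constants depend on the data, and we have not tracked their growth with $N$ or evaluated them numerically. The perturbations in Theorem 4(d) also leave the Dirichlet family, and we do not know whether varying $\alpha$ alone suffices.

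## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Blei, D. and Jordan, M. I. (2006). Variational inference for Dirichlet process mixtures. *Bayesian Analysis* 1, 121–143.

Brezzi, F., Rappaz, J. and Raviart, P.-A. (1980). Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions. *Numerische Mathematik* 36, 1–25.

Giordano, R., Broderick, T. and Jordan, M. I. (2018). Covariances, robustness, and variational Bayes. *Journal of Machine Learning Research* 19(51).

Giordano, R., Jordan, M. I. and Broderick, T. (2019). A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116.

Giordano, R., Liu, R., Jordan, M. I. and Broderick, T. (2023a). Evaluating sensitivity to the stick-breaking prior in Bayesian nonparametrics. *Bayesian Analysis* 18(1). arXiv:1810.06587.

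Giordano, R., Liu, R., Jordan, M. I. and Broderick, T. (2023b). Rejoinder to the discussion of the preceding paper. arXiv:2303.06317.

Gustafson, P. (1996). Local sensitivity of posterior expectations. *Annals of Statistics* 24, 174–195.

Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. *Journal of the American Statistical Association* 96, 161–173.

Kurihara, K., Welling, M. and Vlassis, N. (2007). Accelerated variational Dirichlet process mixtures. *Advances in Neural Information Processing Systems* 19, 761–768.

Lam, H. (2016). Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research* 41, 1248–1275.

Mujica, J. (1986). *Complex Analysis in Banach Spaces*. North-Holland.

Pham, T. M., Le, D. and Ho, N. (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

Sheng, S., Wu, B., González-Sanz, A. and Nutz, M. (2025). Stability of mean-field variational inference. arXiv:2506.07856.

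Smale, S. (1965). An infinite dimensional version of Sard's theorem. *American Journal of Mathematics* 87, 861–866.

# Appendices

## A General differentiability results

### A.1 A quantitative implicit function theorem

We use two standard facts about holomorphic maps between complex Banach spaces (Mujica, 1986). Uniform limits of holomorphic maps are holomorphic. If a holomorphic map is bounded by $B$ on a ball of radius $\rho$, then its degree-$j$ Taylor term at the center has norm at most $B\rho^{-j}$ (Cauchy's estimate). The second fact implies that a bounded map into $\ell^\infty$ with holomorphic coordinates is holomorphic.

**Lemma 1.** *Let $H$ be an invertible operator with $\|H^{-1}\|\le\Gamma$. Let $G$ be holomorphic near the set $\{\|\eta-\hat\eta\|\le\rho,\ \|\phi\|<\delta\}$, and suppose that on this set*
$$\|D_\eta G(\eta,\phi)-H\|\le\frac1{4\Gamma},\qquad\|G(\hat\eta,\phi)\|\le\frac\rho{2\Gamma}.$$
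*Then $G(\cdot,\phi)$ has a unique zero $\eta(\phi)$ in the ball, and this zero is holomorphic in $\phi$. Throughout the set, $\|(D_\eta G)^{-1}\|\le4\Gamma/3$ and*
$$\|\eta-\eta(\phi)\|\le\tfrac43\Gamma\|G(\eta,\phi)\|.\tag{6}$$

*Proof.* The map $\eta\mapsto\eta-H^{-1}G(\eta,\phi)$ has Lipschitz constant at most $1/4$ and sends the ball into the concentric ball of radius $3\rho/4$. The contraction principle gives the unique zero and (6). The iterates started at $\hat\eta$ are holomorphic in $\phi$ and converge uniformly. A Neumann series gives the bound on the inverse. ∎

### A.2 A single stick

**Lemma 2.** *(i) Let $\Xi\subset\mathbb R\times(0,\infty)$ be compact and let $0<\kappa<1/(2\max_\Xi\sigma^2)$. On a complex neighborhood of $\Xi$,*
$$|q_\xi(u)|+|\nabla_\xi q_\xi(u)|\le C_{\Xi,\kappa}\,e^{-\kappa u^2}\qquad\text{for all }u\in\mathbb R.$$
*On this neighborhood $S_h$ is holomorphic, and $S_h$ and its $\xi$-derivatives are jointly continuous in $\xi$ and $h\ge0$.*

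*(ii) If $a>0$, $h\ge0$ and $\gamma>ah$, then $f(\cdot\,;a,\gamma,h)$ has a positive definite Hessian everywhere. It has a unique critical point, which is its minimizer and is continuous in $(a,\gamma,h)$.*

*Proof.* (i) Choose a bounded neighborhood on which $\sigma$ stays away from zero and $\operatorname{Re}(1/(2\sigma^2))\ge\kappa'>\kappa$. There the left side is at most $C(1+u^2)e^{-\kappa'u^2+C|u|}$. Since $0<s_h(u)\le e^u$ and $s_h(u)$ is continuous in $h$, the other claims follow from dominated convergence and Cauchy's formula.

(ii) With $Z$ standard normal, the Hessian is
$$\gamma\,\mathbb E\big[s_h''(m+\sigma Z)(1,Z)^\top(1,Z)\big]+\operatorname{diag}(0,\sigma^{-2}),$$
which is positive definite because $s_h''>0$. The convex function $\gamma s_h(u)-au$ has limiting slopes $-a<0$ and $\gamma/h-a>0$, the latter being infinite if $h=0$. So it is bounded below by $\epsilon|u|-C'$ for some $\epsilon>0$ and $C'$. Since $\mathbb E|m+\sigma Z|\ge\max(|m|,\sigma\mathbb E|Z|)$, the function $f$ has compact sublevel sets in $\mathbb R\times(0,\infty)$. This gives existence and uniqueness. Continuity follows from the implicit function theorem with a continuous parameter. ∎

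**Remark.** GLJB compute the unperturbed stick integrals by Gauss–Hermite quadrature. Lemma 2 remains true if $S_h$ is defined by such a rule with at least two nodes. For (i), note that $s_h(u)=\int_0^1e^u(1+the^u)^{-1}dt$ is holomorphic for $|\operatorname{Im}u|<\pi/2$. For (ii), let $Z$ have the law of the rule. All our results except Theorem 2 then hold with the same proofs.

### A.3 Bounds at stationary points

Put $\tau_k=\sum_{j<k}h_j$, which tends to infinity. Since $h_j\le M$ and $\log(1+a_jh_j)\ge ch_j$, we have, for $j\ge k$ and $t>0$,
$$R_j\le R_ke^{-c(\tau_j-\tau_k)},\qquad\sum_{j\ge k}h_je^{-t(\tau_j-\tau_k)}\le e^{tM}/t.\tag{7}$$
The second bound follows by comparison with an integral.

**Lemma 3.** *The blocks of all stationary points, at all levels, lie in a compact subset $\mathcal K$ of $\mathbb R\times(0,\infty)\times\Lambda$ determined by the model constants. At such a point, $\xi_k$ is the value at $(\tilde a_k,\gamma_k,h_k)$ of one uniformly continuous function. The matrices*
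$$B_k=\operatorname{diag}\big(\nabla^2_\xi f(\xi_k;\tilde a_k,\gamma_k,h_k),\ \nabla^2A(\lambda_k)\big)$$
*satisfy $\|B_k\|+\|B_k^{-1}\|\le C$, and $\Pi_k\le CR_k$ for every $k$.*

*Proof.* The triple $(\tilde a_k,\gamma_k,h_k)$ lies in the compact set
$$M^{-1}\le a\le M+N,\qquad0\le h\le M,\qquad1+ah\le\gamma\le1+M(M+N).$$
Also $\lambda_k=\lambda_{0k}+\sum_nr_{nk}t_n\in\Lambda_*$. Lemma 2 now gives all claims except the last.

For any $\eta$ with blocks in $\mathcal K$ we have $c\le S_{h_j}(\xi_j)\le C$. Hence $\Pi_k\le e^{-c\tau_k}\to0$ and $\Pi_j-\Pi_{j+1}\asymp h_j\Pi_{j+1}$. By (1) and telescoping, the weights of any level $L$ satisfy
$$c\,\Pi_k\le\sum_{j\ge k}w^L_{nj}\le C\,\Pi_k\quad(k\le L),\qquad\text{and so}\qquad c\le W_n^L\le C.\tag{8}$$
In particular $N_{\ge k}\le Ce^{-c\tau_k}$, and (7) gives $\sum_jh_jN_{\ge j}\le C$.

Since $h_js_{h_j}'(u_j)=\nu_j$, stationarity in $m_j$ says that $\mathbb E_q\nu_j=h_j\tilde a_j/\gamma_j$. By Jensen's inequality, for active and inactive sticks alike,
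$$e^{-h_jS_{h_j}(\xi_j)}=e^{\mathbb E_q\log(1-\nu_j)}\le1-\mathbb E_q\nu_j\le\frac{1+h_jN_{\ge j}}{1+a_jh_j}.$$
Multiplying over $j<k$ gives $\Pi_k\le R_k\exp(\sum_jh_jN_{\ge j})\le CR_k$. ∎

### A.4 Bounds on a complex neighborhood

**Lemma 4.** *There are $\rho_0,C_0,C$, depending only on the model constants and with $C_0\rho_0\le1/2$, such that the following holds. Let $\hat\eta$ be stationary at any level, and let $\eta$ be complex with $\rho=\|\eta-\hat\eta\|\le\rho_0$.*

*(i) For every $L\le\infty$, the maps $r^L$ and $G_L(\cdot,0)$ are holomorphic near $\eta$. They and their first two derivatives are bounded by $C$.*

*(ii) For $L<L'\le\infty$,*
$$\|r^L(\eta)-r^{L'}(\eta)\|_1+\|G_L(\eta,0)-G_{L'}(\eta,0)\|\le CR_L^{1-C_0\rho}.$$
*The first derivatives of these differences are bounded by $CR_L^{1/2}$.*

*(iii) At level $\infty$, $\|Dr_{nk}(\eta)\|\le Ch_kR_k^{1/2}$ and $\|DN_{\ge k}(\eta)\|\le CR_k^{1/2}$.*

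*Proof.* On a fixed complex neighborhood of $\mathcal K$, the functions $A$, $\log\sigma$ and $S_h$ are holomorphic with bounded derivatives, uniformly in $h\in[0,M]$. So in passing from $\hat\eta$ to $\eta$, the exponent of a nonzero weight $w_{nk}^L$ changes by at most $C\rho(1+\tau_k)$. By Lemma 3,
$$|w^L_{nk}(\eta)|\le Ch_kR_ke^{C\rho\tau_k}\quad(k<L),\qquad|w^L_{nL}(\eta)|\le CR_Le^{C\rho\tau_L}\quad(L<\infty).$$
Choose $\rho_0$ so that the coefficient $C\rho_0$ is at most half the constant $c$ in (7). Summing with (7), and using $e^{c\tau_k}\le1/R_k$, we obtain
$$|w_{nk}^L(\eta)|\le Ch_kR_k^{1-C_0\rho}\quad(k<L),\qquad\sum_{j\ge k}|w^L_{nj}(\eta)|\le CR_k^{1-C_0\rho},\tag{9}$$
with $C_0\rho_0\le1/2$.

Thus $w^L$ is a bounded map into $\ell^1$ and a uniform limit of its finite sections, so it is holomorphic. By Cauchy's estimate, $W_n^L$ is $C$-Lipschitz on the ball of half the radius. By (8), we can shrink $\rho_0$ so that $|W_n^L|\ge c$ on the ball. Then $r^L$ is holomorphic and also satisfies (9). By (2), the coordinates of $G_L(\cdot,0)$ are holomorphic and uniformly bounded.

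The weights of levels $L$ and $L'$ agree for $k<L$. So (9) bounds $\|w^L-w^{L'}\|_1$, and hence $\|r^L-r^{L'}\|_1$, by $CR_L^{1-C_0\rho}$. For $k<L$, the $k$th blocks of $G_L$ and $G_{L'}$ differ by at most $C\|r^L-r^{L'}\|_1$. For $k\ge L$, they differ by at most $C\sum_n\sum_{j\ge L}(|r^L_{nj}|+|r^{L'}_{nj}|)$, which (9) bounds in the same way.

All the derivative bounds follow from Cauchy's estimate after one more reduction of $\rho_0$. ∎

## B Detailed Proofs

**Proof of Theorem 1.** In this proof, constants may also depend on $\kappa$ and $\bar\sigma$, and $\phi$ may be complex. By (2),
$$G_L(\eta,\phi)=G_L(\eta,0)-J(\eta)\phi,$$
where $J$ does not depend on $L$. Apply Lemma 2(i) to the stick parameters in $\mathcal K$ with $\sigma\le\bar\sigma$. After reducing $\rho_0$, the map $(\eta,\phi)\mapsto J(\eta)\phi$ is holomorphic for $\|\eta-\hat\eta\|\le\rho_0$, and it and its $\eta$-derivative are bounded by $C\|\phi\|_\kappa$. This is the only use of the condition on $\kappa$.

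(a) Put $\rho=c_1/\Gamma$. For admissible $L$, $\|\eta-\hat\eta\|\le\rho$ and $\|\phi\|_\kappa<\delta$, Lemma 4 gives
$$\|D_\eta G_L(\eta,\phi)-H\|\le C(\delta^{1/2}+\rho+\delta),\qquad\|G_L(\hat\eta,\phi)\|\le C\delta.$$
Choosing first $c_1$ and then $c_2$ small, we meet the hypotheses of Lemma 1. This gives existence, uniqueness, holomorphy and the bound on the inverse Hessian. For real $\phi$ the iterates are real, so the solution is real.

For the claim about local optima, fix a finite admissible level $L_*$ and put $H_*=D_\eta G_{L_*}(\hat\eta,0)$. This operator is block diagonal beyond index $L_*$, and $\|H_*^{-1}\|\le4\Gamma/3$. So its section on the first $j$ blocks has an inverse of norm at most $4\Gamma/3$ for every $j\ge L_*$. Both $H$ and the Hessian at $\hat\eta_L(\phi)$ are within $1/(2\Gamma)$ of $H_*$. The segments joining their sections to that of $H_*$ therefore consist of invertible symmetric matrices. Hence all three sections have the same signature.

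(b) On the complex ball of radius $\delta$, the map $\hat\eta_L-\hat\eta$ is bounded by $\rho$. Its degree-$j$ Taylor term is thus at most $\rho(\|\phi\|_\kappa/\delta)^j$, and summing over $j>p$ gives (3). Differentiating $G_L(\hat\eta_L(\phi),\phi)=0$ gives the derivative.

(c) Let $\eta=\hat\eta_{L'}(\phi)$. By (6), applied at levels $L'$ and $L$ respectively,
$$\|\eta-\hat\eta_{L'}(0)\|\le C\Gamma\|\phi\|_\kappa,\qquad\|\eta-\hat\eta_L(\phi)\|\le\tfrac43\Gamma\|G_L(\eta,0)-G_{L'}(\eta,0)\|.$$
Apply Lemma 4(ii), now centered at the stationary point $\hat\eta_{L'}(0)$. For small $c_2$ we have $C\Gamma\delta\le\rho_0$, and therefore $C_0C\Gamma\le1/(2\delta)$. This proves (4), including for complex $\phi$.

On the ball of radius $\delta/(2\log(e/R_L))$, the right side of (4) is at most $e^{1/4}C\Gamma R_L$. Cauchy's estimate on this ball gives (5).

Finally, $r^L$ is holomorphic and $C$-Lipschitz, and $r^L-r^{L'}$ obeys Lemma 4(ii). So $\hat r_L-r^L(\hat\eta)$ is bounded by $C\rho$, and $\hat r_L$ satisfies (4). The same Cauchy estimates give (3) and (5) for $\hat r_L$. ∎

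**Proof of Theorem 2.** Constants here may depend on $\alpha$ and $\Gamma$. Fix $\kappa$ as in Theorem 1 and a finite admissible level $L_0$. Since $\|\chi^l\|_\kappa\le Cl$, there is $\epsilon\in(0,1]$ such that $\|z\chi^l\|_\kappa\le\delta/2$ whenever $|z|\le2\epsilon/l$. On this complex disk, define $U_l(z)=\hat r_l(z\chi^l)$ for $l\ge L_0$.

*Step 1: expanding the truncated fits.* Put $\Delta_{L_0}=U_{L_0}$, and $\Delta_l=U_l-U_{l-1}$ for $l>L_0$. Inactive sticks do not affect assignments, so $U_{l-1}(z)=\hat r_{l-1}(z\chi^l)$. By (4), $\|\Delta_l\|_1\le C\theta^l$ on its disk, where $\theta=(\alpha/(1+\alpha))^{1/2}$. The Taylor coefficients of $\Delta_l$ therefore satisfy
$$\|\Delta_{l,j}\|_1\le C\theta^l\big(l/(2\epsilon)\big)^j.$$
Define $v_j=\sum_l\Delta_{l,j}$. Then $v_0$ and $v_1$ have the stated values.

For small $d>0$, let $L=\lfloor\epsilon/d\rfloor\ge L_0$ and $x_l=dl/(2\epsilon)$. If $l\le L$, then $x_l\le1/2$ and
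$$\Big\|\Delta_l(d)-\sum_{j<p}\Delta_{l,j}d^j\Big\|_1\le2C\theta^lx_l^p.$$
If $l>L$, then $x_l>1/2$ and $\|\sum_{j<p}\Delta_{l,j}d^j\|_1\le2C\theta^l(2x_l)^p$. Summing over $l$ gives
$$\Big\|U_L(d)-\sum_{j<p}v_jd^j\Big\|_1\le2C(d/\epsilon)^p\sum_l\theta^ll^p\le C^{p+1}p!\,d^p.\tag{10}$$

*Step 2: removing the truncation.* The objective $F_L(\cdot,d\chi^L)$ equals the level-$L$ Pitman–Yor objective, up to a constant and the translations $m_k\mapsto m_k+\log(1+kd/\alpha)$. Translations do not change Hessians. Take the active coordinates of $\hat\eta_L(d\chi^L)$, translate them, and append the data-free Pitman–Yor solutions as inactive coordinates. The result is a level-$L$ Pitman–Yor stationary point with assignments $U_L(d)$.

Assumption 1 holds with the same model constants for all $d\in[0,1/2]$. By Theorem 1(a) and Lemma 3, the inverse Hessian at this point is bounded by some $\Gamma'$ independent of $d$. Lemma 3 also supplies a value of $\bar\sigma$ independent of $d$.

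For $k<L$ we have $a_k\ge1/2$ and $b_k\le\alpha+1$, so the Pitman–Yor value of $R_L$ is at most $Ce^{-c/d}$. For small $d$, the level $\infty$ is therefore admissible when Theorem 1 is applied to this point. We obtain an untruncated Pitman–Yor stationary point, with inverse Hessian bounded by $2\Gamma'$, such that
$$\|r^{\rm PY}(d)-U_L(d)\|_1\le Ce^{-c/d}\le Cp!\,(d/c)^p.$$
With (10), this proves the expansion. For $d=0$ we take $\hat\eta$ itself.

*Step 3: uniqueness.* By Lemma 3, two untruncated stationary points for the same $d$ whose assignments differ by at most $2\varepsilon_0$ are at a distance that tends to zero with $\varepsilon_0$, uniformly in $d$. For small $\varepsilon_0$, Theorem 1(a) at the point just constructed gives uniqueness. Finally, choose $d_0$ so that $\|r^{\rm PY}(d)-v_0\|_1\le\varepsilon_0$ for $d\le d_0$. ∎

**Proof of Corollary 2.** We have $\phi^+p_0\le(p_1-p_0)^+$. By Pinsker's inequality,
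$$\int|\phi|p_0=\mathrm{KL}(p_0\|p_1)+2\int\phi^+p_0\le\varepsilon+\sqrt{2\varepsilon}.$$
Since $p_0(u)\ge ce^{-C|u|}$, we have $e^{-\kappa u^2}\le Cp_0(u)$, and so $\|\phi\|_\kappa\le C\sqrt\varepsilon$. The first claim follows from (3) for $\hat r_L$, with $p=0$ and $p=1$, and the smoothness of $g$.

Put $\psi=\Psi_L/p_0$ and $V=V_L$. By Corollary 1, $\int\psi p_0=0$ and $|\psi|\le B$ for some $B>0$ independent of $L$. It suffices to show that the supremum $I$ of $\int\psi\phi\,p_0$ over the KL ball satisfies $|I-\sqrt{2\varepsilon V}|\le5B\varepsilon$.

For $|y|\le1/2$, convex duality gives
$$y\phi-(e^\phi-1-\phi)\le(1+y)\log(1+y)-y\le\tfrac12y^2(1+|y|).$$
Also $\int(e^\phi-1-\phi)p_0=\mathrm{KL}(p_0\|p_1)$. Taking $y=t\psi$, we find
$$0\le I\le\varepsilon/t+\tfrac12tV(1+tB)\qquad\text{for }0<t\le1/(2B).$$

If $V<8B^2\varepsilon$, take $t=1/(2B)$. Then both $I$ and $\sqrt{2\varepsilon V}$ lie in $[0,5B\varepsilon]$.

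Otherwise take $t=\sqrt{2\varepsilon/V}$, which gives $I\le\sqrt{2\varepsilon V}+B\varepsilon$. For the lower bound, let $p_1=(1+s\psi)p_0$ with $s=t/(1+tB)$. Since $y-\log(1+y)\le\frac12y^2(1+2|y|)$ for $|y|\le1/2$,
$$\mathrm{KL}(p_0\|p_1)\le\tfrac12s^2V(1+2sB)\le\tfrac12t^2V=\varepsilon.$$
Since $y\log(1+y)\ge y^2/(1+|y|)$,
$$I\ge\frac{sV}{1+sB}=\frac{tV}{1+2tB}\ge\sqrt{2\varepsilon V}-4B\varepsilon.\qquad∎$$

**Proof of Theorem 3.** (a) The proof of Theorem 1 uses the bound on $\hat\sigma_k$ only for sticks that are perturbed. This gives the positive statement.

Now let $\kappa\ge1/(2\hat\sigma^2)$. By Lemma 3, the closure of $\{\hat\xi_k:k<K\}$ contains a point $\xi=(m,\hat\sigma)$. At this point, $e^{\kappa u^2}|\partial_mq_\xi(u)|$ is a positive multiple of
$$|u-m|\exp\Big(\big(\kappa-\tfrac1{2\hat\sigma^2}\big)u^2+\tfrac{mu}{\hat\sigma^2}\Big).$$
This tends to infinity as $u\to+\infty$ if $m\ge0$, and as $u\to-\infty$ otherwise. By continuity in $\xi$,
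$$\sup_{k<K}\sup_ue^{\kappa u^2}|\partial_mq_{\hat\xi_k}(u)|=\infty.$$

Let every active $\phi_k$ be the indicator of one short interval around a suitable $u$. Then $\|J_K\phi\|/\|\phi\|_\kappa$ can be made arbitrarily large. For each such $\phi$, Theorem 1 with a smaller value of $\kappa$ gives
$$\lim_{t\downarrow0}\frac{\|\hat\eta_K(t\phi)-\hat\eta\|}{\|t\phi\|_\kappa}=\frac{\|H^{-1}J_K\phi\|}{\|\phi\|_\kappa}\ge\frac{\|J_K\phi\|}{\|H\|\,\|\phi\|_\kappa}.$$
The negative statement follows.

(b) The upper bound is (4). Since $\hat r_L(0)$ vanishes beyond component $L$, (8) bounds the distance below by $c\,\Pi_{L+1}(\hat\eta)$. Using $\log(1+x)\le x/(1+x)+x^2$ and stationarity in $m_j$,
$$h_jS_{h_j}(\hat\xi_j)\le\mathbb E_q\nu_j+Ch_j^2\le a_jh_j+MN_j+Ch_j^2\le\log(1+a_jh_j)+MN_j+C'h_j^2.$$
Here $\sum_jN_j=N$, and $\sum_jh_j^2<\infty$ because $d>0$. So $\Pi_{L+1}(\hat\eta)\ge cR_{L+1}\ge c'R_L$, with constants that may depend on $\alpha$ and $d$. ∎

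**Proof of Theorem 4.** At an untruncated stationary point, write $H=B+E$. Here $B=\operatorname{diag}(B_k)$ is the derivative of (2) with $r$ held fixed, and $E$ is the derivative through $r$. Lemma 3 gives $\|B^{-1}\|\le C$. By (2) and Lemma 4(iii),
$$|(Ev)_k|\le C\Big(\sum_n|Dr_{nk}v|+h_k|DN_{\ge k}v|\Big)\le Ch_kR_k^{1/2}\|v\|.\tag{11}$$

(a) By (11), $E$ is a norm limit of finite-rank operators, so it is compact. The claim is the Fredholm alternative.

(b) We first show that $F_L(\cdot,0)$ has a global minimizer for each finite $L$. Write $-\log W_n$ as the minimum of $\sum_{k\le L}r_{nk}\log(r_{nk}/w_{nk})$ over probability vectors. For fixed $r$, the resulting objective separates, up to terms continuous in $r$, into the functions $f(\xi_k;\tilde a_k,\gamma_k,h_k)$ and $\mathrm{KL}(\lambda_k\|\lambda_{0k}+\sum_nr_{nk}t_n)$. By Lemma 2, its minimum over $\eta$ is attained and is continuous in $r$. Since $r$ ranges over a compact set, a joint minimizer exists.

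Next, let $\eta^{(i)}$ be stationary at levels $L_i\to\infty$, where we allow $L_i=\infty$. By (8) and Lemma 3, the assignments $r^{(i)}$ have mass at most $CR_k$ from index $k$ onward. So a subsequence converges in $\|\cdot\|_1$. The values of $(\tilde a_k,\gamma_k,\lambda_k)$ at $\eta^{(i)}$ and $\eta^{(j)}$ differ by at most
$$C\big(\|r^{(i)}-r^{(j)}\|_1+R_{L_i}+R_{L_j}\big),$$
uniformly in $k$. By the uniform continuity in Lemma 3, the subsequence of $\eta^{(i)}$ converges in $\ell^\infty$ to some $\eta$. Lemma 4 gives
$$\|G_\infty(\eta,0)\|\le C\|\eta-\eta^{(i)}\|+CR_{L_i}\to0.$$

Thus the set of untruncated stationary points is nonempty and compact. Also, every stationary point of a sufficiently large level is arbitrarily close to this set. If the prior is regular, each point of the set is isolated, by (a) and Theorem 1, so the set is finite. For large $L$, every level-$L$ stationary point lies in the uniqueness ball of one of these points. It therefore equals the corresponding $\hat\eta_L(0)$ and inherits the bound on the inverse Hessian.

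At a global minimizer of a large finite level, the Hessian is positive semidefinite and nonsingular, hence positive definite. By Theorem 1(a), the corresponding untruncated point is a local optimum.

(c) By (11), $\|B^{-1}E\|\le C\sup_kh_k$, which is less than one when $\inf_kb_k$ is large.

(d) Consider all priors obtained by changing each $a_k$ and $b_k$ by a factor less than two, and each $\lambda_{0k}$ by less than a small fixed amount. They share one set of model constants. They also satisfy $R_k\le e^{-c\tau_k}$, with $\tau_k$ computed from the original prior. By (11), we can choose $K_1$ so that the restriction of $H$ to rows and columns $k>K_1$ is invertible at every untruncated stationary point of each of these priors.

Now vary only $\omega$, within this range. Split $\eta$ into a head, $k\le K_1$, and a tail. In the head, use the mean of $\operatorname{logit}\nu_k$ in place of $m_k$. This translation does not change $H$. In these coordinates $r$ does not depend on $\omega$, so neither do the tail equations. The head stick equations have left side
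$$-\nabla\log\sigma_k-(a_k+N_k)\nabla\mathbb E_q\log\nu_k-(b_k+N_{\ge k+1})\nabla\mathbb E_q\log(1-\nu_k).$$

The gradients of the two expectations are linearly independent. Their difference is $(1,0)$, and their common $\sigma$-component is $-h_k\mathbb E[Zs_{h_k}'(m_k+\sigma_kZ)]$, which is negative because $s'_{h_k}$ is strictly increasing. The derivative of the $\lambda_k$-equation in $\lambda_{0k}$ is $-\nabla^2A(\lambda_k)$. So the derivative of the head equations in $\omega$ is an invertible square matrix.

It follows that, at every zero, the derivative of $G_\infty$ in $(\omega,\eta_{\rm tail})$ is block triangular and invertible. By the implicit function theorem, the zero set is locally the graph of a smooth map $\eta_{\rm head}\mapsto(\omega,\eta_{\rm tail})$.

Suppose that $Hv=0$ with $v\ne0$. Then $v_{\rm head}\ne0$, because the tail restriction of $H$ is invertible. The direction $v$, with $\omega$ held fixed, is tangent to the graph, so $D\omega(\eta_{\rm head})v_{\rm head}=0$. Thus $\omega$ is a critical value of a smooth map between Euclidean open sets of equal dimension. By Sard's theorem, these values form a null set.

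Finally, by Lemma 3, a stationary point is a continuous function of the pair $(\omega,r)$, which lies in a separable metric space. The zero set is therefore separable, and countably many of the graphs cover it. Outside the union of the corresponding null sets, the prior is regular. ∎
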